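# TERMINATION WITHOUT CONVERGENCE AND THE MESSAGE COUNT OF THRESHOLDED ASYNCHRONOUS ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study asynchronous iterations $x:=f(x)$ in which each processor holds one real variable, ignores corrections smaller than $\epsilon$, and sends a message when its variable changes. Messages arrive in order, with arbitrary delays. We ask whether such an algorithm can be guaranteed to stop when the underlying iteration need not converge, and how many messages it sends.

For $f(x)=Ax+b$, with $A$ irreducible and $f$ having a fixed point, we answer both questions completely. Termination is guaranteed for all $\epsilon$ if and only if $\rho(|A|)<1$, or $\rho(|A|)=1$ and $A$ has a positive diagonal entry. In the second case the unthresholded iteration can oscillate forever. For each such matrix we determine the worst case number of messages, up to a constant factor, as $\epsilon\to0$. We also prove termination for every damped maximum norm nonexpansive mapping with a fixed point. The number of messages is then at most exponential in $1/\epsilon$, and exponential growth can occur.

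**Keywords:** Asynchronous algorithms, finite termination, message complexity, nonexpansive mappings.

## 1. INTRODUCTION

Consider the iteration $x:=f(x)$, where $f:\Re^p\mapsto\Re^p$ and processor $i$ is in charge of $x_i$. To make an asynchronous execution stop, Bertsekas and Tsitsiklis [BT1] proposed to replace $f$ by the mapping $g$ given by

$$g_i(x)=\begin{cases}f_i(x),&\text{if }|f_i(x)-x_i|\ge\epsilon,\\ x_i,&\text{otherwise,}\end{cases}\tag{1.1}$$

and to transmit a variable only when it has changed. They showed that asynchronous convergence of $f$ does not imply termination of $g$. They proved termination under a stronger hypothesis: $f$ converges asynchronously, and continues to do so when any set of components is frozen.

We ask the opposite question. Can the threshold stop an iteration that would otherwise fail to converge? The answer is yes, for a large class that includes the usual averaging algorithms. A damped processor always halts short of its target, so an oscillation loses amplitude at each reversal, as it would under dry friction. We also ask how many messages are sent before termination, on which the argument of [BT1] gives no bound.

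The closest earlier work is the following. Chazan and Miranker [CM] proved that $\rho(|A|)<1$ is the exact condition for asynchronous convergence of a linear iteration to a unique fixed point. Here $|A|$ is the matrix of absolute values and $\rho$ is the spectral radius. Savari and Bertsekas [SB] obtain termination by further modifying the algorithm or adding a protocol. Damped maximum norm nonexpansive iterations are treated in [TBT], and termination of averaging in [P], in both cases under bounded delays. Unbounded delays are allowed in [HY], for Hilbert space norms, with randomly selected components and stepsizes that depend on the delays or their distribution. Our results require no bound on, or knowledge of, the delays.

Regarding message counts, the asynchronous Bellman–Ford algorithm can need a number of messages exponential in the number of processors [BT2], and average case bounds are given in [TS]. Bounds of order $1/\epsilon$, obtained by tracking the total residual, are standard for "push" methods [ACL]. The potential function of Section 4 is a concave refinement of that idea. Chazelle [C] counts the steps of size exceeding $\epsilon$ in bidirectional agreement systems without delays. We know of no earlier exact termination criterion or sharp message count for the linear case of (1.1).

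**Outline of the paper.**

Section 2 gives the model and states the result for linear iterations. Section 3 collects some estimates on walks in a weighted graph. Sections 4 and 5 treat the cases $\rho(|A|)<1$ and $\rho(|A|)\ge1$, respectively. Section 6 deals with nonlinear nonexpansive mappings.

## 2. THE ALGORITHMIC MODEL AND THE MAIN RESULT

There are $p\ge2$ processors, and $f$ has a fixed point $x^*$. Processor $i$ stores $x_i$ and, for each $j\ne i$, a buffer $x^i_j$. We let $x^i_i=x_i$ and $x^i=(x^i_1,\ldots,x^i_p)$, and we call

$$r_i=f_i(x^i)-x_i$$

the *residual* of processor $i$. An *execution* is an infinite sequence of events of two kinds.

(i) An *update* by processor $i$. If $|r_i|<\epsilon$, nothing happens. Otherwise $r_i$ is added to $x_i$, and the new value is sent to all other processors. We call such an update a *change*, and the amount added its *increment*.

(ii) A *reception* by processor $i$ of a message from some $j$, which overwrites $x^i_j$.

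The following assumption is in effect throughout.

**Assumption 2.1.** (a) Initially, $|x^i_j-x^*_j|\le1$ for all $i$ and $j$. The variables and buffers are otherwise arbitrary. Each processor begins by sending its initial value to all the others.

(b) Every processor updates infinitely often, and every message is eventually received.

(c) Messages from one processor to another are received in the order sent.

This is the message–passing model of [BT1, Section 5], with scalar components and a normalized initial error. That model also permits simultaneous updates and unreported intermediate values. Neither affects the number of changes: simultaneous updates can be listed in any order, and omitting a message has the same effect as receiving it immediately before its successor.

An execution *terminates* if it contains finitely many changes. In that case all buffers eventually become correct, and the final vector satisfies $\|f(x)-x\|_\infty<\epsilon$. We let $N(\epsilon)$ be the supremum of the number of changes over all initial states and executions. An execution with $n$ changes uses $(p-1)(p+n)$ messages.

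The letters $c$ and $C$ denote positive constants, which may differ from line to line. They may depend on $f$, but not on $\epsilon$ or the execution. We write $F(\epsilon)\asymp G(\epsilon)$ if $cG(\epsilon)\le F(\epsilon)\le CG(\epsilon)$ for all sufficiently small $\epsilon$.

Until Section 6, we assume that $f(x)=Ax+b$ with $A$ irreducible. The *graph* of $A$ has an arc from $j$ to $i$ whenever $a_{ij}\ne0$, loops included. A walk $\pi=(j_0,\ldots,j_k)$, $k\ge0$, has *weight*

$$W(\pi)=\prod_{l=1}^k|a_{j_lj_{l-1}}|.$$

Let $M(\epsilon)$ be the number of walks of weight at least $\epsilon$, and let $M_S(\epsilon)$ count those whose nodes all lie in a set $S$. Finally, let

$$P=\{i\mid a_{ii}\ge0\},\qquad Q=\{i\mid a_{ii}<0\}.$$

**Proposition 2.1.** Let $f(x)=Ax+b$ have a fixed point, and let $A$ be irreducible.

(a) If $\rho(|A|)<1$, then $N(\epsilon)\asymp M(\epsilon)$. If the graph is a single cycle, this is of order $\log(1/\epsilon)$. Otherwise $N(\epsilon)\asymp\epsilon^{-s}$, where $s\in(0,1)$ is the unique positive solution of

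$$\rho\big([\,|a_{ij}|^s\,]\big)=1.\tag{2.1}$$

(b) If $\rho(|A|)=1$ and some $a_{ii}$ is positive, then $N(\epsilon)\asymp M_P(\epsilon)/\epsilon$. In particular, $N(\epsilon)\asymp\epsilon^{-2}$ if $Q$ is empty. Nevertheless, the iteration without a threshold has a nonconvergent execution.

(c) In all other cases, there is a nonterminating execution for every sufficiently small $\epsilon$.

**Example 2.1.** Let $a>0$, $b=0$, and

$$A=\begin{pmatrix}a&a\\a&\pm a\end{pmatrix}.$$

For $a<1/2$ we have $N(\epsilon)\asymp\epsilon^{-s}$, with $s=\log2/\log(1/a)$, for either sign. At $a=1/2$ the sign matters: $N(\epsilon)$ is of order $\epsilon^{-2}$ with the plus sign, and of order $\epsilon^{-1}\log(1/\epsilon)$ with the minus sign. For $a>1/2$, termination can fail.

Exponents between 1 and 2 also occur. For $a<1/2$, the matrix with rows $(a,a,1-2a)$, $(a,a,1-2a)$, and $(1/2,0,-1/2)$ gives $N(\epsilon)\asymp\epsilon^{-1-s}$, with the same $s$.

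## 3. PRELIMINARY ESTIMATES

By a translation, we take $x^*=0$ and $b=0$. We use the following form of the Perron–Frobenius theorem [V]. An irreducible nonnegative matrix $B$ has positive left and right eigenvectors for the eigenvalue $\rho(B)$. Furthermore, $\rho(\tilde B)<\rho(B)$ whenever $0\le\tilde B\le B$ and $\tilde B\ne B$.

Write $\rho=\rho(|A|)$. Choose $w>0$ with $|A|w=\rho w$ and $\max_iw_i=1$, and let $\mu=\min_iw_i$. Let $\ell\in(0,1)$ be a lower bound for the nonzero $|a_{ij}|$. If $\rho\le1$, every event preserves the inequalities $|x^i_j|\le w_j/\mu$. All values, residuals, and increments are then bounded by a constant.

The *increment of a message* is the amount by which it alters the buffer of its recipient. Except for the initial messages, this is the increment of the change being reported. By linearity, the residuals obey two rules.

**(R1)** The reception by $i$ of a message from $j$ with increment $\delta$ adds $a_{ij}\delta$ to $r_i$.

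**(R2)** A change by $i$ with increment $\delta$ replaces $r_i=\delta$ by $a_{ii}\delta$.

Cases (a), (b), and (c) below refer to Prop. 2.1.

**Lemma 3.1.** In cases (a) and (b), there exist $C_0\ge1$ and $\theta\in(0,1)$ such that every walk with $k$ arcs has weight at most $C_0\theta^k$.

**Proof.** Take a simple cycle with $k$ arcs and weight $W$, and set to zero all entries of $|A|$ that are not on it. The resulting matrix has spectral radius $W^{1/k}\le\rho$. In case (b) the inequality is strict, because the graph contains both a loop and an arc that is not a loop. So in both cases every simple cycle has weight less than 1. The result follows because a walk decomposes into simple cycles and a path with fewer than $p$ arcs. **Q.E.D.**

Let $A_S$ be the principal submatrix of $A$ indexed by a nonempty set $S$, and let

$$\Psi_S(\epsilon)=\sum_{\pi\text{ in }S}\min\{1,W(\pi)/\epsilon\}.$$

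**Lemma 3.2.** If $\rho(|A_S|)<1$, then $\Psi_S(\epsilon)\asymp M_S(\epsilon)$. Furthermore, $M_S(K\epsilon)\asymp M_S(\epsilon)$ for every fixed $K\ge1$.

**Proof.** The total weight $Z$ of the walks in $S$ is the sum of the entries of $(I-|A_S|)^{-1}$, and is finite. Let $\epsilon\le1$. A walk of weight less than $\epsilon$ has a shortest initial segment of weight less than $\epsilon$. Such a segment is obtained by adding one arc to a walk of weight at least $\epsilon$, so there are at most $pM_S(\epsilon)$ of them. The walks that begin with any one of these segments contribute at most $Z$ to $\Psi_S(\epsilon)$. Thus

$$M_S(\epsilon)\le\Psi_S(\epsilon)\le(1+pZ)M_S(\epsilon).$$

The second assertion follows from $\Psi_S(K\epsilon)\le\Psi_S(\epsilon)\le K\Psi_S(K\epsilon)$. **Q.E.D.**

Equation (2.1) is the one that gives the Hausdorff dimension of a graph directed construction [MW]. The next estimate is standard in that setting, and we include a proof for completeness.

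**Lemma 3.3.** In cases (a) and (b), suppose that the graph is not a single cycle. Then Eq. (2.1) has a unique positive solution $s$, with $s<1$ in case (a) and $s=1$ in case (b). The number of walks of weight at least $\epsilon$ that start at any given node is $\asymp\epsilon^{-s}$.

**Proof.** The left-hand side of Eq. (2.1) is continuous in $s$ and equals $\rho$ at $s=1$. As $s\to0$, it tends to the spectral radius of the adjacency matrix, which exceeds 1. So a solution in the stated range exists. Uniqueness will follow from the walk count.

Given any positive solution $s$, choose $v>0$ with $\sum_iv_i|a_{ij}|^s=v_j$ for all $j$. Consider the Markov chain that starts at the given node and moves from $j$ to $i$ with probability $v_i|a_{ij}|^s/v_j$. The probability that it begins with a walk $\pi$ lies between $cW(\pi)^s$ and $CW(\pi)^s$.

By Lemma 3.1, a trajectory has at most $C$ initial segments with weight in $[\lambda,\lambda/\ell)$, for any $\lambda>0$. If $\lambda\le1$ it has at least one, namely the last whose weight is at least $\lambda$. Taking expectations, the number of walks from the given node with weight in this interval is at most $C\lambda^{-s}$, and is at least $c\lambda^{-s}$ if $\lambda\le1$. Now sum over $\lambda=\epsilon\ell^{-k}$, $k\ge0$. **Q.E.D.**

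If the graph is a single cycle and $\rho<1$, there is one walk with $k$ arcs from each node, and its weight is within constant factors of $\rho^k$. The corresponding count is then $\asymp\log(1/\epsilon)$.

## 4. MESSAGE COUNTS: CONTRACTING ITERATIONS

The two lemmas in this section are stated so that they also apply to case (b).

### 4.1. An upper bound.

**Lemma 4.1.** Suppose that $\rho\le1$ and $\rho(|A_S|)<1$. Consider a finite initial part of an execution in which the processors outside $S$ make $n$ changes. Then those in $S$ make at most $C(n+1)M_S(\epsilon)$ changes, for $\epsilon\le1$.

**Proof.** For $i\in S$ and $u\ge0$, let

$$\psi_i(u)=\sum_\pi\min\{1,W(\pi)u/\epsilon\},$$

where the sum is over the walks in $S$ that start at $i$. This function is finite, nondecreasing, and concave, and it vanishes at zero. It is therefore subadditive. Classifying walks by their first arc, we obtain

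$$\psi_j(u)=\min\{1,u/\epsilon\}+\sum_{i\in S}\psi_i(|a_{ij}|u),\qquad j\in S.\tag{4.1}$$

Define

$$\Phi=\sum_{i\in S}\Big(\psi_i(|r_i|)+\sum\psi_i(|a_{ij}\delta|)\Big),$$

where the inner sum is over the messages in transit to $i$, with $j$ the sender and $\delta$ the increment.

By (R1) and subadditivity, a reception cannot increase $\Phi$. A change by $j\in S$ with increment $\delta$ removes the term $\psi_j(|\delta|)$ and creates one term $\psi_i(|a_{ij}\delta|)$ for each $i\in S$; the term with $i=j$ comes from (R2). Since $|\delta|\ge\epsilon$, Eq. (4.1) shows that $\Phi$ decreases by exactly 1.

Residuals and increments are bounded. Hence the initial value of $\Phi$ is at most $C\Psi_S(\epsilon)$, and a change outside $S$ increases $\Phi$ by at most $C\Psi_S(\epsilon)$. Since $\Phi\ge0$, the result follows from Lemma 3.2. **Q.E.D.**

### 4.2. A lower bound.

We call processor $i$ *message–driven* in an execution if $|r_i|<\epsilon$ just before each of its receptions. In words, it finishes responding to one message before it takes the next.

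Consider a change by such a processor, and the preceding event at the same processor. If that event is a change, we call it the *parent* of the change considered. If it is the reception of a message reporting a change, the reported change is the parent. A change by a message–driven processor lacks a parent only if it is the first event at that processor, or if it directly follows the reception of an initial message.

Let a change by $j$ have increment $\delta$, and let $i$ be message–driven, with $i=j$ allowed. Rules (R1) and (R2) give two facts:

(i) If $|a_{ij}\delta|\ge2\epsilon$, the change has a child at $i$.

(ii) The increment $\delta'$ of any child at $i$ satisfies $|\delta'-a_{ij}\delta|<\epsilon$.

A *descendant along* a walk $(j_0,\ldots,j_k)$ is obtained from a change by $j_0$ by passing to a child at $j_1$, then to its child at $j_2$, and so on.

**Lemma 4.2.** In cases (a) and (b), there is a constant $K\ge1$ with the following property. Consider a change by $j_0$ with increment $\delta$, and a walk $\pi=(j_0,\ldots,j_k)$ such that $j_1,\ldots,j_k$ are message–driven. If $W(\pi)|\delta|\ge K\epsilon$, the change has a descendant along $\pi$. Whenever such a descendant exists, its increment has magnitude at most $W(\pi)|\delta|+K\epsilon$.

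**Proof.** Let $W_l$ be the weight of the first $l$ arcs of $\pi$, and let $K_0=C_0/(1-\theta)$. Suppose that the descendant along these arcs exists and has increment $\delta_l$. By (ii), each generation introduces an error smaller than $\epsilon$, which is then multiplied by the weights of the subsequent arcs. Lemma 3.1 yields

$$|\delta_l|\le W_l|\delta|+K_0\epsilon,$$

and, if $l<k$,

$$|a_{j_{l+1}j_l}\delta_l|\ge W_{l+1}|\delta|-K_0\epsilon.$$

Lemma 3.1 also gives $W_{l+1}\ge W(\pi)/C_0$. Let $K=C_0(K_0+2)$. If $W(\pi)|\delta|\ge K\epsilon$, then (i) supplies the next descendant at every step. **Q.E.D.**

**Proof of Prop. 2.1(a).** The upper bound is Lemma 4.1 with $S=\{1,\ldots,p\}$.

For the lower bound, fix an initial state in which some residual $r_j$ has a nonzero value $r$. Let all processors be message–driven, which is possible because $|a_{ii}|<1$ for all $i$. For $\epsilon\le|r|$, the first event at $j$ is a change with increment $r$. By Lemma 4.2, it has a descendant along every walk from $j$ of weight at least $K\epsilon/|r|$. These descendants are distinct, because a change has at most one parent. Lemma 3.3 and the remark following it complete the proof. **Q.E.D.**

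Notice that the lower bound does not rely on unfavorable delays. From a fixed initial state with a nonzero residual, *every* execution with message–driven processors makes $\asymp M(\epsilon)$ changes. Unless the graph is a single cycle, this is a positive power of $1/\epsilon$. The synchronous iteration $x:=f(x)$ reaches the same accuracy with $O(\log(1/\epsilon))$ messages.

## 5. MESSAGE COUNTS: NONCONTRACTING ITERATIONS

### 5.1. Oscillating executions.

Let $\rho\ge1$. The following construction uses the device of [CM], in which the delay on an arc depends on the sign of its coefficient. In our model a processor cannot use an outdated value of its own variable, which is why the diagonal signs matter.

We start with $x=w$, and with $x^i_j=-w_j$ for $j\ne i$. The execution proceeds in phases $m=1,2,\ldots$, and the initial messages are regarded as sent in phase 0. In each phase the processors act in turn. In phase $m$, processor $i$ receives from $j$ the messages sent in phase $m-2$ if $a_{ij}>0$, and those sent in phase $m-1$ otherwise.

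We say that a processor *relaxes* when it updates repeatedly until an update causes no change. Each processor is assigned one of the following modes.

*Mode 1* (available if $a_{ii}\le0$). Update once, after all receptions of the phase.

*Mode 2* (available if $0\le a_{ii}<1$). Relax at the start of the turn and after each reception.

*Mode 3* (available if $a_{ii}=1$). After all receptions of the phase, update until $(-1)^mx_i\ge w_i$.

Let $z(m)$ be the value of $x$ at the end of phase $m$, with $z(0)=w$ and $z(-1)=-w$. Let $\epsilon\le\mu$, and suppose that for some $\alpha\ge1/2$,

$$(-1)^kz(k)\ge\alpha w,\qquad k=m-2,\ m-1.\tag{5.1}$$

Write $\sigma=(-1)^m$. After the receptions of phase $m$, we have

$$\sigma\sum_{j\ne i}a_{ij}x^i_j\ge\alpha(\rho-|a_{ii}|)w_i.\tag{5.2}$$

In Mode 1, we then have $\sigma x_i\le-\alpha w_i$ and $\sigma f_i(x^i)\ge\alpha\rho w_i$. The update is therefore a change of magnitude at least $\mu$, and

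$$\sigma z_i(m)\ge\alpha w_i.\tag{5.3}$$

In Mode 2, the phase ends with $|r_i|<\epsilon$, and Eq. (5.2) gives

$$\sigma z_i(m)\ge\alpha w_i+\frac{\alpha(\rho-1)w_i-\epsilon}{1-a_{ii}}.\tag{5.4}$$

In Mode 3, we have $\sigma r_i\ge\alpha(\rho-1)w_i$, and updates leave $r_i$ unchanged. So the turn can be completed if $\epsilon\le\alpha(\rho-1)\mu$.

**Proof of Prop. 2.1(c).** If $\rho=1$ and no diagonal entry is positive, use Mode 1 for all processors. If $\rho>1$ and all $a_{ii}\le1$, use any available modes, with $\epsilon\le\mu\min\{1,\rho-1\}$. In both cases, induction with $\alpha=1$ gives $(-1)^mz(m)\ge w$ for all $m$, so the execution does not terminate.

It remains to consider the case where some $a_{ii}>1$. Choose $j\ne i$ with $a_{ij}\ne0$. Start with $x^i_j=1$ and all other variables and buffers equal to zero, so that $|r_i|\ge\epsilon$ for small $\epsilon$. Proceed in rounds, in each of which the messages then in transit are received and every processor updates. Each change by $i$ multiplies $r_i$ by $a_{ii}$. Before each of its receptions, processor $i$ can therefore make enough changes to ensure that $|r_i|\ge\epsilon$ still holds afterwards. All of its updates are then changes. **Q.E.D.**

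### 5.2. The cost of a reversal.

We now turn to case (b). A *reversal* is a change whose increment has the opposite sign to that of the previous change by the same processor.

**Lemma 5.1.** In case (b), for $\epsilon\le1$, every processor makes at most $C/\epsilon$ reversals, and every processor in $Q$ makes at most $C/\epsilon$ changes.

**Proof.** Fix a finite initial part of an execution. The *inputs* of processor $i$ are its initial residual and the numbers $a_{ij}\delta$, with $a_{ij}\ne0$, where $\delta$ is the increment either of an initial message from $j$ to $i$ or of a change by $j$. Changes with $j=i$ are included, and so are changes that $i$ has not yet received.

By (R1) and (R2), the increment of each change by $i$ is the sum of a set of inputs. This set consists of the input, if any, produced by the previous change by $i$, together with the inputs received since then. For the first change, it consists of the initial residual and the inputs received so far. These sets are disjoint. Call an input *good* if it belongs to one of them and has the same sign as the corresponding increment. Call it *bad* otherwise.

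Let $V_i$ be the sum of the magnitudes of the increments of the changes by $i$. Let $B_i$ be the sum of the magnitudes of its bad inputs. Its good inputs have total magnitude at least $V_i$, so

$$V_i+B_i\le C+\sum_j|a_{ij}|V_j.$$

Multiply by $v_i$, where $v$ is a positive left eigenvector of $|A|$ for the eigenvalue 1, and sum over $i$. The terms involving $V$ cancel, leaving $\sum_iv_iB_i\le C$. An input produced by a change has magnitude at least $\ell\epsilon$. Hence the number $\beta$ of bad inputs produced by changes satisfies $\beta\le C/\epsilon$.

Let $R_i$ and $n_i$ be the numbers of reversals and of changes by $i$. We make three observations.

(i) If $a_{ii}>0$ and a change by $i$ with increment $\delta$ is followed by a reversal, the input $a_{ii}\delta$ is bad. Thus $R_i\le\beta$.

(ii) If $a_{ii}<0$, the same input is bad when the next change by $i$ is not a reversal. Thus $n_i\le1+R_i+\beta$.

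(iii) If $j\ne i$ and $a_{ij}\ne0$, then $R_j\le R_i+2\beta$. To see this, delete from the sequence of changes by $j$ those that produce bad inputs of $i$. Each deletion lowers the number of sign alternations by at most 2. Map each remaining change to the change by $i$ to which it contributes. This map multiplies signs by the sign of $a_{ij}$, and it is nondecreasing by Assumption 2.1(c). So the remaining sequence has at most $R_i$ alternations.

By irreducibility, there is a path from every node to a node with a positive diagonal entry. Observations (i) and (iii) give $R_j\le2p\beta$ for all $j$, and (ii) gives the assertion about $Q$. **Q.E.D.**

### 5.3. Proof of Proposition 2.1(b).

*Upper bound.* Suppose that $Q$ is empty. Between reversals, each variable is monotone and bounded, so it changes at most $C/\epsilon$ times. Lemma 5.1 gives $N(\epsilon)\le C\epsilon^{-2}$. This is the desired bound, since $M_P(\epsilon)\asymp1/\epsilon$ by Lemma 3.3.

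If $Q$ is nonempty, then $\rho(|A_P|)<1$ by the Perron–Frobenius theorem. Lemma 4.1 with $S=P$, together with Lemma 5.1, gives $N(\epsilon)\le CM_P(\epsilon)/\epsilon$.

*Lower bound.* By Lemma 3.1, $|a_{ii}|<1$ for all $i$. We use the execution of Section 5.1, with Mode 1 on $Q$ and Mode 2 on $P$. The processors in $P$ are then message–driven. Let

$$C_1=\frac{1}{\mu\min_{i\in P}(1-a_{ii})},\qquad m_1=\Big\lfloor\frac1{2C_1\epsilon}\Big\rfloor.$$

Equations (5.3) and (5.4) show, by induction, that

$$(-1)^mz(m)\ge(1-C_1m\epsilon)w\ge w/2,\qquad 0\le m\le m_1.\tag{5.5}$$

The execution continues by the same rules after phase $m_1$.

Suppose first that $Q$ is empty. Changes without a parent occur only in phases 1 and 2, and a parent precedes its child by at most two phases. A change in phase $m$ is therefore a descendant along a walk with at least $(m-2)/2$ arcs. By Lemmas 3.1 and 4.2, its increment has magnitude at most $C\theta^{m/2}+K\epsilon$. This is at most $(K+1)\epsilon$ for $m\ge m_0$, where $m_0=O(\log(1/\epsilon))$. On the other hand, Eq. (5.5) shows that each variable moves by at least $\mu$ in each phase up to $m_1$. Hence

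$$N(\epsilon)\ge(m_1-m_0)\frac{\mu}{(K+1)\epsilon}\ge c\epsilon^{-2}.$$

Suppose now that $Q$ is nonempty, and let $K'=K/(\mu\ell^p)$. Choose $j\in P$ at which at least $M_P(K'\epsilon)/p$ of the walks in $P$ of weight at least $K'\epsilon$ start. By irreducibility, there is a simple path from some $q\in Q$ to $j$ whose nodes after the first lie in $P$. Its weight is at least $\ell^p$.

In each of the first $m_1$ phases, processor $q$ makes a change of magnitude at least $\mu$. By Lemma 4.2, each of these changes has a descendant along this path followed by any one of the chosen walks from $j$. All these descendants are distinct, because tracing parents back until $Q$ is first reached recovers both the original change and the walk. Using Lemma 3.2,

$$N(\epsilon)\ge m_1M_P(K'\epsilon)/p\ge cM_P(\epsilon)/\epsilon.$$

*Nonconvergence without a threshold.* Keep the same initial state and reception rule, and keep Mode 1 on $Q$. After its receptions in phase $m$, let each $i\in P$ update at least once and continue until $|r_i|<\epsilon_m$, where $\epsilon_m>0$ and $C_1\sum_m\epsilon_m\le1/2$. Equation (5.4) holds with $\epsilon_m$ in place of $\epsilon$. It follows that $(-1)^mz(m)\ge w/2$ for all $m$. **Q.E.D.**

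## 6. TERMINATION OF NONEXPANSIVE ITERATIONS

We now drop linearity and consider damped iterations of the kind studied under bounded delays in [TBT]. The applications given there include agreement problems and strictly convex network flow problems.

**Assumption 6.1.** We have $f(x)=(1-\gamma)x+\gamma h(x)$, where $0<\gamma<1$, the mapping $h:\Re^p\mapsto\Re^p$ has a fixed point $x^*$, and

$$\|h(x)-h(y)\|_\infty\le\|x-y\|_\infty,\qquad\forall x,y.$$

The averaging iteration of Example 2.1, with $a=1/2$ and the plus sign, is of this form. Thus asynchronous convergence can fail under Assumption 6.1, and the termination result of [BT1] does not apply in general.

**Proposition 6.1.** Let Assumption 6.1 hold and let $\kappa=(1-\gamma)/\gamma$. Every execution terminates at a vector $x$ with $\|h(x)-x\|_\infty<\epsilon/\gamma$, and

$$N(\epsilon)\le p^2(2\kappa+1)(3p)^{2/(\kappa\epsilon)}.$$

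**Proof.** A change by $i$ has increment $\delta=\gamma(h_i(x^i)-x_i)$. The new value of $x_i$ is therefore

$$h_i(x^i)-\kappa\delta,\qquad\text{with }|\delta|\ge\epsilon,\tag{6.1}$$

where $x^i$ is the vector used in the update.

Fix a finite initial part of an execution, and index its successive states by $t=0,\ldots,T$. The *spread* of a variable on a time interval is its maximum minus its minimum there. Let $F(\lambda)$ be the least integer such that, for each $j$, the set $\{0,\ldots,T\}$ can be cut into at most $F(\lambda)$ intervals on each of which $x_j$ has spread at most $\lambda$. Every event preserves the inequalities $|x^i_j-x^*_j|\le1$, so $F(2)=1$.

Fix $i$ and $\lambda>0$. After its initial value, the buffer $x^i_j$ runs through values of $x_j$ in their original order. So $F(\lambda)$ cuts suffice to reduce its spread to $\lambda$, while $F(\lambda)-1$ cuts suffice for $x_i$. Making all these cuts, we obtain at most $pF(\lambda)$ intervals on each of which every component of $x^i$ has spread at most $\lambda$.

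Let $I$ be one of these intervals. By nonexpansiveness, the values of $h_i(x^i)$ during $I$ lie in some interval $[y,y+\lambda]$. By Eq. (6.1), an upward change within $I$ ends at or below $y+\lambda-\kappa\epsilon$, and a downward change ends at or above $y+\kappa\epsilon$. Consequently, once two consecutive changes within $I$ have opposite directions, $x_i$ lies in

$$J=[y+\kappa\epsilon,\ y+\lambda-\kappa\epsilon],$$

and it remains there for the rest of $I$. Before that, $x_i$ is monotone.

Suppose that $\lambda\ge2\kappa\epsilon$. The monotone part has spread at most $\lambda$, so it can be cut into two pieces of spread at most $\lambda/2\le\lambda-\kappa\epsilon$. The remaining part has spread at most $\lambda-2\kappa\epsilon$. We conclude that

$$F(\lambda-\kappa\epsilon)\le3pF(\lambda).$$

Starting from $\lambda=2$ and using this inequality at most $2/(\kappa\epsilon)$ times, we reach some $\lambda\in(0,2\kappa\epsilon)$ with $F(\lambda)\le(3p)^{2/(\kappa\epsilon)}$.

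For this $\lambda$, the set $J$ is empty. So $x_i$ is monotone on each interval $I$, and changes at most $\lambda/\epsilon<2\kappa$ times within it. At most one more change occurs at each cut. Summing over the intervals and the processors gives the stated bound, which does not depend on $T$. The accuracy of the final vector follows from $f(x)-x=\gamma(h(x)-x)$. **Q.E.D.**

Damping cannot be omitted: by Prop. 2.1(c), the mapping $f(x_1,x_2)=(x_2,x_1)$ has nonterminating executions. The next example shows that exponential growth in $1/\epsilon$ can occur, even with three processors and a monotone mapping.

**Example 6.1.** Let $p=3$, $h_i(x)=\max_{j\ne i}x_j$, $x^*=0$, and $\eta=\epsilon/\gamma\le1$. A relaxation by processor $i$ brings $x_i$ to a distance less than $\eta$ from $h_i(x^i)$. An *$m$–pulse* is a high value, above $1-m\eta$, followed later by a low value, below $-1+m\eta$. We only consider $m$ with $m\eta\le1$, so that high values are positive and low values are negative.

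Start with all variables equal to $-1$ and all buffers equal to $1$. In phase 1, each processor relaxes, receives its two initial messages, and relaxes again. It thereby sends a 1–pulse.

Suppose that in phase $m$ each processor has sent $2^{m-1}$ successive $m$–pulses, its last message being a low value. Suppose also that exactly the messages of phase $m$ are in transit, and that all buffers are below $-1+m\eta$. In phase $m+1$, processor $i$ receives the phase $m$ messages of one of the other two processors, relaxing after the high value and after the low value of each pulse. It then does the same for the remaining processor. The buffer that is not being overwritten stays below $-1+m\eta$, so each $m$–pulse received produces an $(m+1)$–pulse. The suppositions therefore hold for $m+1$.

Each pulse requires at least two changes. Taking $m=\lfloor\gamma/\epsilon\rfloor$, we obtain

$$N(\epsilon)\ge2^{\lfloor\gamma/\epsilon\rfloor}.$$

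Thus, under Assumption 6.1, the threshold makes a bound on the delays unnecessary if the aim is an approximate fixed point. The number of messages is $O(\epsilon^{-2})$ for irreducible linear mappings, by Lemma 5.1 and Prop. 2.1(a), and can be exponential for nonlinear ones. We do not know which nonlinear mappings admit a polynomial bound. Dual relaxation methods for strictly convex network flow problems are a natural first case to examine.
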